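# Quadratic functional estimation and testing from weighted data with an unknown bounded weight

Claude

*Autonomous unpublished manuscript*

A sample is drawn from a probability density function $g\propto wf$ on $[0,1]$, and all that is known about the weight is that $\sup w/\inf w\le\Gamma$. The law of the data then confines $\int f^2$ to an interval. For bounded $g$ in a Haar Besov body of smoothness $\alpha$, we find the minimax rates for estimating its two endpoints, uniformly over bounded ranges of $\Gamma$. For fixed $\Gamma>1$, the rates are $n^{-1/2}+(n\log n)^{-2\alpha/(2\alpha+1)}$ for the lower endpoint and $(n\log n)^{-\alpha/(2\alpha+1)}$ for the upper endpoint. Model selection attains them with no loss for adapting to $\alpha$. We next assume that $f$ is bounded and lies in the Besov body, with no smoothness condition on $w$. For fixed $\Gamma>1$ and $\alpha>1/4$, we construct an upper confidence bound for $\int f^2$ that overshoots the upper endpoint by only $O(n^{-1/2})$. In the same model we find the minimax separation rate for testing uniformity, measured from the densities that selection bias can confound with the null hypothesis. For fixed $\Gamma>1$ it is $(n\log^3n)^{-\alpha/(2\alpha+1)}$.

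**Keywords:** Besov bodies; goodness-of-fit testing; minimax rates; model selection; partial identification; quadratic functional estimation; weighted distributions

## 1. Introduction

Let $f$ be a probability density function (p.d.f.) on $[0,1]$. Under selection bias, one observes independent random variables $Y_1,\ldots,Y_n$ with p.d.f.

$$g(y)=\frac{w(y)f(y)}{\mu_w},\qquad \mu_w=\int wf. \tag{1}$$

Non-parametric inference in this model goes back to Cox [1] and Vardi [2]. Efromovich [3] obtained sharp minimax estimators of $f$ when the weight function $w$ is known.

With direct data and smoothness $\alpha$, the minimax rate for estimating $\theta=\int f^2$ is

$$r_n=n^{-1/2}+n^{-4\alpha/(4\alpha+1)}$$

(see [4,5]), and the separation rate for goodness-of-fit testing is $n^{-2\alpha/(4\alpha+1)}$ (see [6]). Adaptive estimators, which lose a logarithmic factor when $\alpha\le1/4$, were constructed by Laurent [7] and Giné and Nickl [8]. Petsa and Sapatinas [9] proved that the adaptive rate is also attained in model (1) when $w$ is known and bounded away from zero and infinity. They proposed their estimator as a basis for goodness-of-fit tests.

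In the applications listed in [9], such as missing data, line transects and publication bias, the weight is known only approximately. We therefore keep the two bounds on $w$ and assume nothing else about it. This is the sensitivity model of Aronow and Lee [10]; see also [11–13]. Those papers concern means and treatment effects, whose sharp bounds can be estimated at the parametric rate under suitable conditions. We are not aware of minimax results in this model for $\int f^2$ or for goodness-of-fit testing.

Let $\sup w/\inf w\le\Gamma$, and let $[\theta_-(g),\theta_+(g)]$ be the range of $\int f^2$ over all p.d.f.'s compatible with $g$. The table summarizes our results for fixed $\Gamma>1$, with smoothness measured in the bounded Haar Besov bodies of [7,9].

| Problem | Smoothness required of | Optimal rate |
|---|---|---|
| Estimating $\theta_-(g)$ | $g$ | $n^{-1/2}+(n\log n)^{-2\alpha/(2\alpha+1)}$ |
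| Estimating $\theta_+(g)$ | $g$ | $(n\log n)^{-\alpha/(2\alpha+1)}$ |
| Excess over $\theta_+(g)$ of an upper confidence bound for $\theta$ | $f$ | $n^{-1/2}$ if $\alpha>1/4$; otherwise $n^{-2\alpha}$ up to logarithms |
| Testing uniformity of $f$ | $f$ | $(n\log^3n)^{-\alpha/(2\alpha+1)}$ |

Optimality in the third row requires the class to be large enough relative to $\Gamma$. For the other three rows we obtain the rate up to constants uniformly over $1\le\Gamma\le\Gamma_0$, which describes the whole transition from a known weight to an unknown one.

The closest methods come from the estimation of non-smooth functionals. Unbiased estimation of a trigonometric approximation, paired with moment-matching priors, is due to Lepski *et al.* [14]. Polynomial versions were developed in [15,16], and Han *et al.* [17] obtained the rate $(n\log n)^{-\alpha/(2\alpha+1)}$ for the $L^1$-norm in white noise. Our first theorem builds on these ideas. The testing problem is related to testing positivity, studied in Gaussian models by Juditsky and Nemirovski [18] and Blanchard *et al.* [19], whose upper and lower bounds differ by logarithmic factors. As in [19], our lower bound uses a prior with an atom just outside the null set. Our test matches it, including the logarithm.

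Section 2 treats the two endpoints and confidence bounds for $\theta$. Section 3 treats testing. All proofs are in the Appendix.

## 2. Estimation of $\int f^2$ using weighted data with an unknown weight

The scale of $w$ does not affect (1), so we normalize it as follows.

**Assumption 2.1** *The function $w$ is measurable and $1\le w\le\Gamma$, where $\Gamma=1+\tau\in[1,\Gamma_0]$ is known.*

Throughout, $D$ is a power of two, the intervals $[k/D,(k+1)/D)$ are called cells, and $h_D$ is obtained by averaging $h$ over each cell. Fix $\alpha,R>0$, $M\ge2$ and an integer $J\ge1$. With $\beta_{j,k}$ denoting Haar coefficients, let

$$\mathcal F=\Big\{h \text{ a p.d.f. on }[0,1]:\ \|h\|_\infty\le M,\ \ \sum_k\beta_{j,k}^2(h)\le R^22^{-2j\alpha}\ \ \forall j\ge J\Big\}.$$

The symbols $c$ and $C$ denote positive constants that may depend on $\alpha,R,M,J,\Gamma_0$, and $\asymp$ means equality up to such constants for all large $n$. Dependence on $\Gamma$ is allowed only where $\Gamma$ is said to be fixed. Every $h\in\mathcal F$ satisfies $\|h-h_D\|_2\le CD^{-\alpha}$. If either $f$ or $g$ belongs to $\mathcal F$, then $g\le M_1:=\Gamma_0M$. Procedures may be randomized and may use $M$.

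### 2.1. Adaptive estimators of the sharp bounds

The p.d.f.'s compatible with $g$ form the set

$$\mathcal C(g)=\Big\{vg\Big/\int vg:\ 1\le v\le\Gamma\Big\},$$

and $\theta_-(g)$, $\theta_+(g)$ are the infimum and supremum of $\int f^2$ over it. For $x\ge0$, let $\varphi_-(x)$ and $\varphi_+(x)$ be the minimum and maximum of $(vx-1)^2$ over $v\in[1,\Gamma]$. Explicitly,

$$\begin{aligned}
\varphi_-(x)&=(\Gamma x-1)^2-\psi_-(x),&\qquad \psi_-(x)&=(\Gamma x-1)_+^2-(x-1)_+^2,\\
\varphi_+(x)&=(x-1)^2+\psi_+(x),& \psi_+(x)&=\tau x\big((1+\Gamma)x-2\big)_+ .
\end{aligned}$$

All four functions are convex, and $\varphi_-$ has a Lipschitz derivative. The function $\varphi_+$ has its minimum $b^2$ at $x_0$, where

$$x_0=2/(1+\Gamma),\qquad b=1-x_0=\Gamma x_0-1,$$

and it has a corner there when $\tau>0$. By Lemma A.1,

$$S_\pm(g):=1-\frac1{\theta_\pm(g)}=\min_{\lambda\in\Lambda}\int\varphi_\pm(\lambda g),\qquad \Lambda=[1/(\Gamma_0M_1),1]. \tag{2}$$

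It therefore suffices to estimate $Q=\int g^2$ and $\Psi_\pm(\lambda)=\int\psi_\pm(\lambda g)$.

For $Q$ we use the projection estimator

$$\hat Q_D=\frac D{n(n-1)}\sum_{i\ne j}\mathbb I\{Y_i\text{ and }Y_j\text{ lie in the same cell}\}.$$

Hoeffding's decomposition gives

$$\mathbb E\hat Q_D=\int g_D^2,\qquad \operatorname{Var}\hat Q_D\le C\Big(\frac D{n^2}+\frac{\|g_D-1\|_2^2}n\Big). \tag{3}$$

For $\Psi_\pm$, draw an independent Poisson variable $N$ with mean $n/2$. Let $N_k$ count those of the first $\min(N,n)$ observations that fall in cell $k$. Put $m=n/(2D)$ and

$$\hat\chi_D(\xi)=\frac1D\sum_k\Big(1+\frac{i\xi}m\Big)^{N_k},\qquad \chi_h(\xi)=\int_0^1e^{i\xi h(y)}dy .$$

The statistic $\hat\chi_D$ estimates $\chi_{g_D}$, the characteristic function of the values taken by $g_D$.

Fix a smooth function $\zeta$ that equals one on $[0,M_1]$ and vanishes outside $[-1,M_1+1]$. For either sign, define $a_\lambda$ by $\psi_\pm(\lambda x)\zeta(x)=\int a_\lambda(\xi)e^{i\xi x}d\xi$, and set

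$$\hat\Psi_{\pm,D}(\lambda)=\int_{-B_D}^{B_D}a_\lambda(\xi)\hat\chi_D(\xi)\,d\xi,\qquad B_D^2=\frac{m\log D}{24M_1}.$$

Let

$$\omega_+(x)=\tau x,\qquad \omega_-(x)=x\min(\tau,x),$$

$$\mathcal D_+=\{D:\log^{10}n\le D\le n/\log n\},\qquad \mathcal D_-=\{D:\sqrt n\log n\le D\le n/\log n\}.$$

By convexity, averaging over cells can only decrease $\Psi_\pm$. We can thus select $D$ by a penalized supremum, as in [7,9]:

$$\hat\Psi_\pm(\lambda)=\max_{D\in\mathcal D_\pm}\{\hat\Psi_{\pm,D}(\lambda)-\operatorname{pen}(D)\},\qquad \operatorname{pen}(D)=\kappa\,\omega_\pm(1/B_D).$$

Here $\kappa$ is a sufficiently large constant depending only on $M$, $\Gamma_0$ and $\zeta$. Given an estimator $\hat Q$ of $Q$, put

$$\begin{aligned}
\hat S_-&=\min_{\lambda\in\Lambda}\{\Gamma^2\lambda^2\hat Q-2\Gamma\lambda+1-\hat\Psi_-(\lambda)\},\\
\hat S_+&=\min_{\lambda\in\Lambda}\{\lambda^2\hat Q-2\lambda+1+\hat\Psi_+(\lambda)\}.
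\end{aligned}\tag{4}$$

Finally, truncate $\hat S_\pm$ to $[0,1-1/(\Gamma_0M_1)]$ and let $\hat\theta_\pm=1/(1-\hat S_\pm)$.

### 2.2. Minimax rates for the $L^2$-risk

Write $\epsilon_n=(n\log n)^{-\alpha/(2\alpha+1)}$ and

$$\mathcal R_\pm=\inf_{\hat\theta}\sup_{g\in\mathcal F}\big\{\mathbb E_g(\hat\theta-\theta_\pm(g))^2\big\}^{1/2}.$$

**Theorem 2.1** *Uniformly over $\Gamma=1+\tau\in[1,\Gamma_0]$,*

$$\mathcal R_-\asymp r_n+\epsilon_n\min(\tau,\epsilon_n),\qquad \mathcal R_+\asymp r_n+\tau\epsilon_n .$$

*These rates are attained by $\hat\theta_\pm$ with $\hat Q=\hat Q_D$ and $D\asymp n^{2/(4\alpha+1)}$. For fixed $\Gamma>1$ they are also attained with $D\asymp n$, in which case the estimators do not depend on $\alpha$ or $R$.*

*Remark 2.1* For fixed $\Gamma>1$, the lower endpoint can be estimated at the rate $n^{-1/2}$ exactly when $\alpha\ge1/2$. The upper endpoint cannot be estimated at this rate for any $\alpha$. Neither endpoint incurs the logarithmic price of adaptation seen in [7–9].

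*Remark 2.2* The p.d.f. $g$ lies in a class of the form $\mathcal F$ whenever $f\in\mathcal F$ and $w$ lies in a Besov body of the same smoothness. This follows from $\|wf-(wf)_D\|_2\le\Gamma\|f-f_D\|_2+M\|w-w_D\|_2$.

*Remark 2.3* Suppose that the true weight is $w_0w$, where the working weight $w_0$ is known and bounded away from zero and infinity. Retaining $Y_i$ with probability $\inf w_0/w_0(Y_i)$ gives a sample from (1) whose size is of order $n$. Thus $\Gamma$ can also be read as a bound on the misspecification of the weight used in [9].

### 2.3. Confidence bounds for $\int f^2$

We now require, as in [9], that $f\in\mathcal F$. A lower bound $\hat L$ is *honest* if $\mathbb P(\hat L\le\theta)\ge0.95$ for every $f\in\mathcal F$ and every $w$ satisfying Assumption 2.1. An honest upper bound $\hat U$ is defined in the same way. Let $\delta_-^*$ and $\delta_+^*$ be the infima of those $\delta\ge0$ for which some honest bound satisfies, respectively,

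$$\inf_{g\in\mathcal F}\mathbb P_g\{\hat L\ge\theta_-(g)-\delta\}\ge0.95,\qquad \inf_{g\in\mathcal F}\mathbb P_g\{\hat U\le\theta_+(g)+\delta\}\ge0.95 .$$

These quantities measure how far sampling error forces a confidence interval beyond $[\theta_-(g),\theta_+(g)]$.

**Theorem 2.2** *Fix $\Gamma>1$. Then $\delta_-^*\asymp n^{-1/2}+\epsilon_n^2$. If $M\ge2^J\ge9\Gamma$, then for all large $n$:*

- *for $\alpha>1/4$,* $\quad\delta_+^*\asymp n^{-1/2}$;
- *for $0<\alpha\le1/4$,* $\quad cn^{-2\alpha}/\log n\le\delta_+^*\le Cn^{-2\alpha}\log^8n$.

*The condition on $M$ and $J$ is used only for the lower bounds on $\delta_+^*$. The upper confidence bound that we construct has the stated excess at every p.d.f. $g\le M_1$.*

*Remark 2.4* For $1/4<\alpha<1/2$, the two theorems order the endpoints in opposite ways. The upper endpoint is the harder one to estimate, yet only the upper confidence bound has parametric excess. The reason is that the $f$ attaining $\theta_+(g)$ jumps whenever $g$ crosses a certain level. The p.d.f.'s $g$ that make estimation hard cross this level very often, and the smoothness of $f$ rules out so many jumps.

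*Remark 2.5* Some condition on the class is needed for the lower bounds. Indeed, $\theta_+(g)\ge(1-b^2)^{-1}$, so the trivial bound $\hat U=M$ has no excess when $\Gamma$ is very large. We have not determined the logarithmic factor in $\delta_+^*$ for $\alpha\le1/4$.

## 3. Goodness-of-fit testing using weighted data with an unknown weight

Consider $H_0:f\equiv1$. A null hypothesis $f=f_0$ with $f_0>0$ reduces to this one by the probability integral transform, which preserves Assumption 2.1. Smoothness and distance then refer to the transformed p.d.f.

Let $\mathcal N_\Gamma$ be the cone of functions that take values in $[a,\Gamma a]$ for some $a\ge0$, and let $d_\Gamma$ be the $L^2$-distance to this cone. Under $H_0$, the possible $g$ are the p.d.f.'s in $\mathcal N_\Gamma$. Hence $f$ can generate the same data as the uniform p.d.f. if and only if $f\in\mathcal N_{\Gamma^2}$. We therefore test against

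$$H_1:\ f\in\mathcal F,\qquad d_{\Gamma^2}(f)\ge\rho .$$

Under both hypotheses, $w$ is any function satisfying Assumption 2.1. Let $\rho^*$ be the infimum of those $\rho$ for which some test has both maximal error probabilities at most $0.05$.

Put $\sigma^2=2M_1/m$. Let $\mathcal S_D$ consist of the functions $h$ that equal a constant $h_k$ on each cell and satisfy

$$\max_k|h_k-N_k/m|\le2\sigma\sqrt{\log n},\qquad \sigma\int|\hat\chi_D(\xi)-\chi_h(\xi)|^2e^{-\sigma^2\xi^2}d\xi\le D^{-1/2}.$$

The proposed test is:

$$\text{reject }H_0\text{ if, for some }D\in\mathcal D_+,\text{ the set }\mathcal S_D\cap\mathcal N_\Gamma\text{ contains no p.d.f.} \tag{5}$$

**Theorem 3.1** *Let $\rho_n=(n\log^3n)^{-\alpha/(2\alpha+1)}$, $\tau_n=\rho_n\log^2n$ and $\bar\tau=\min(\tau,\tau_n)$. Uniformly over $\Gamma=1+\tau\in[1,\Gamma_0]$,*

$$\rho^*\asymp n^{-2\alpha/(4\alpha+1)}+\bar\tau\left(\frac{\log(e\tau_n/\bar\tau)}{\log n}\right)^2, \tag{6}$$

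*where the second term is zero for $\tau=0$. For fixed $\Gamma>1$ we have $\rho^*\asymp\rho_n$, and this rate is attained by the test (5), which does not depend on $\alpha$ or $R$.*

*Remark 3.1* The direct-data rate survives exactly when $\tau=O(n^{-2\alpha/(4\alpha+1)})$. If $\tau=n^{-t}$ with $\alpha/(2\alpha+1)<t<2\alpha/(4\alpha+1)$, then $\rho^*\asymp\tau$. Once $\tau\ge\tau_n$, the rate is the same as for fixed $\Gamma>1$.

*Remark 3.2* The different powers of $\log n$ in Theorems 2.1 and 3.1 come from approximation theory. A bounded polynomial of degree $K$ resolves a fraction $1/K$ of an interval in its interior, and a fraction $1/K^2$ at its ends. Estimation is governed by the first scale and testing by the second.

## Appendix. Proofs

We have $\mathbb P(N>n)\le e^{-cn}$, and all final estimators are bounded. We may therefore treat the $N_k$ as independent Poisson variables with means $mg_k$, where $g_k$ is the value of $g_D$ on cell $k$. The map $\theta\mapsto1-1/\theta$ is increasing and bi-Lipschitz on $[1,\Gamma_0M_1]$, so we work with $S_\pm$ in place of $\theta_\pm$. We write $T_K$ for the Chebyshev polynomial of degree $K$. Its Taylor coefficients at 1 are non-negative, with $T_K'(1)=K^2$ and $T_K''(1)=K^2(K^2-1)/3$.

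### A.1. Auxiliary statements

**Lemma A.1** *Let $G\ge0$ be bounded with $\int G>0$. Put $g=G/\int G$ and $\Phi_\pm(\lambda)=\int\varphi_\pm(\lambda G)$. Then $S_\pm(g)=\min_{\lambda>0}\Phi_\pm(\lambda)$, with a minimizer $\lambda^*\in[1/(\Gamma\|G\|_\infty),1/\int G]$.*

*The lower endpoint is attained by $f\propto\operatorname{median}(\lambda^*G,1,\Gamma\lambda^*G)$. The upper endpoint is attained by $f\propto v_yG$ for some $y\in[0,1]$, where $v_y=\Gamma$ on $\{\lambda^*G>x_0\}\cup(\{\lambda^*G=x_0\}\cap[0,y])$ and $v_y=1$ elsewhere.*

*Proof* For $h=vG$ and $f=h/\int h$,

$$1-1\Big/\int f^2=\min_\lambda\int(\lambda h-1)^2. \tag{A1}$$

The minimizer $\int h/\int h^2$ lies in the stated range. Interchanging the minimizations over $v$ and $\lambda$ proves the assertions about the lower endpoint.

Identity (A1) also gives $S_+\le\min\Phi_+$. The convex function $\Phi_+$ decreases near zero and tends to infinity, so it has a minimizer $\lambda^*>0$. For every $y$, the quadratic $\lambda\mapsto\int(\lambda v_yG-1)^2$ equals $\Phi_+(\lambda^*)$ at $\lambda^*$. As $y$ runs from 0 to 1, its derivative there moves continuously from the left derivative of $\Phi_+$ to the right derivative. The derivative thus vanishes for some $y$, and (A1) gives equality. ∎

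**Lemma A.2** *If $g\le M_1$ and $m\ge1$, then $\mathbb E\hat\chi_D=\chi_{g_D}$ and*

$$\mathbb E|\hat\chi_D(\xi)-\chi_{g_D}(\xi)|^2\le D^{-1}e^{M_1\xi^2/m}\qquad(\xi\in\mathbb R),$$

$$\big\{\mathbb E|\hat\chi_D(\xi)-\chi_{g_D}(\xi)|^4\big\}^{1/4}\le Cn^{-1/2}|\xi|e^{3M_1\xi^2/m}\qquad(|\xi|\le m).$$

*Proof* The first two assertions follow from $\mathbb E(1+z)^{N_k}=e^{mg_kz}$. Put $W(z)=(1+z)^{N_k}e^{-mg_kz}$. For complex $z$ with $|z|\le1$,

$$\mathbb E|W(z)|^4=\exp\{mg_k(|1+z|^4-1-4\operatorname{Re}z)\}\le e^{11M_1m|z|^2}.$$

The $L^4$-valued analytic function $W-1$ vanishes at zero. Schwarz's lemma on $|z|\le m^{-1/2}$, together with the preceding bound outside this disc, gives

$$\|W(z)-1\|_{L^4}\le C\sqrt m\,|z|e^{3M_1m|z|^2}.$$

Take $z=i\xi/m$. Averaging $D$ independent centred variables contributes a factor $CD^{-1/2}$. ∎

The next two lemmas provide the priors for the lower bounds. Write

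$$\Delta_t\psi=\psi(t)-3\psi(0)+3\psi(-t)-\psi(-2t).$$

**Lemma A.3** *Let $K\ge2$ be an integer. In each of the following cases there are random variables $V_0,V_1$ with the same first $K$ moments, with $\mathbb EV_i^2\le C$, and with the stated properties. All constants are absolute.*

(i) *$V_0\in[-K^2,0]$, $V_1\in[-K^2,1]$ and $\mathbb P(V_1=1)\ge c$.*

(ii) *For a given $t\in(0,1/2]$: $|V_i|\le K$, $\mathbb EV_i=0$, and every continuous $\psi$ with $|\psi(x)|\le A(|x|+x^2)$ on $[-K,K]$ satisfies*

$$\mathbb E\psi(V_1)-\mathbb E\psi(V_0)=c\,\Delta_t\psi+O(At^3).$$

*Proof* Consider the polynomial $q(x)=\{T_K(1+2x/K^2)-1\}/(2x)$, of degree $K-1$. Its coefficients are non-negative, $q(0)=1$, and $1\le q(1)\le\cosh2$. Hence $|q(x)-1|\le C|x|$ for $|x|\le1$. On $[-K^2,0]$ we have $0\le q(x)\le\min(1,1/|x|)$, because $|T_K|\le1$ and $|T_K'|\le K^2$ on $[-1,1]$.

(i) By Chebyshev's extremal property, every polynomial $P$ of degree at most $3K$ satisfies

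$$|P(1)|\le T_{3K}(1+2/K^2)\sup_{[-K^2,0]}|P|\le\cosh(6)\sup_{[-K^2,0]}|P|.$$

By the Hahn–Banach and Riesz theorems, evaluation at 1 is represented on these polynomials by a signed measure $\varsigma$ on $[-K^2,0]$ of variation at most $\cosh6$. The measure $\nu=q^2\cdot(\delta_1-\varsigma)$ annihilates polynomials of degree at most $K$. Moreover, $\nu\{1\}\ge1$ and $\int(1+x^2)\,d|\nu|\le C$. Its normalized positive and negative parts are the laws of $V_1$ and $V_0$.

(ii) Three applications of Bernstein's inequality give $\sup_{[-1,1]}|P'''|\le C\sup_{[-K,K]}|P|$ for the same polynomials. On them, $\Delta_t$ is therefore represented by a measure $\varsigma$ on $[-K,K]$ of variation at most $Ct^3$.

Regard $\Delta_t$ as a measure on four points, and put $\nu=q(-x^2)\cdot(\Delta_t-\varsigma)$. This measure annihilates polynomials of degree at most $K$, and $\int(1+x^2)\,d|\nu|\le C$. Since $|q(-x^2)\psi(x)|\le2A$ on $[-K,K]$ and $q(-x^2)=1+O(t^2)$ at the four points,

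$$\int\psi\,d\nu=\Delta_t\psi+O(At^3).$$

Choose $c$ so that $c\int(1+x^2)\,d|\nu|\le1/2$. The measures $c\nu^+$ and $c\nu^-$ have equal masses and equal first moments. Adding the same atom in $[-1,1]$ turns both into centred probability laws. ∎

**Lemma A.4** *Let $U^{(0)},U^{(1)}$ be bounded in absolute value by $\ell\le1/2$ and have the same first $K$ moments. Under prior $i$, let $G$ equal $y_0(1+U_k)$ on certain given cells, where $y_0\le1$ and the $U_k$ are independent copies of $U^{(i)}$. Elsewhere let $G$ be a fixed function, and suppose that $G\ge1/(2\Gamma_0)$. If*

$$\gamma:=\frac{4e\Gamma_0n\ell^2}{DK}\le\frac12,$$

*then the two mixture laws of a sample of size $n$ from $G/\int G$ are within total variation distance $D\gamma^{K/2}+2e^{-cn}$.*

*Proof* A Poisson process of intensity $4\Gamma_0nG$ has at least $n$ points with probability at least $1-e^{-cn}$. Choosing $n$ of them at random produces the sample. It thus suffices to compare the Poisson mixtures, for which the counts in the given cells are sufficient.

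Put $m_0=4\Gamma_0ny_0/D$. The likelihood ratio $L_u$ of Poisson$(m_0(1+u))$ to Poisson$(m_0)$ satisfies $\mathbb EL_uL_{u'}=e^{m_0uu'}$. For one cell, the squared $L^2$-distance between the two mixed likelihood ratios is therefore

$$\sum_{j>K}\frac{m_0^j}{j!}\big\{\mathbb E(U^{(1)})^j-\mathbb E(U^{(0)})^j\big\}^2\le4\sum_{j>K}\gamma^j\le4\gamma^K .$$

Apply the Cauchy–Schwarz inequality and sum over the cells. ∎

We use this lemma in the standard way. Suppose that the distance tends to zero. Suppose also that, with probability tending to one, $g$ belongs to a set $\mathcal G$ and the two priors put a functional in two sets at distance $\delta$. Then no estimator is within $\delta/3$ of the functional with probability $0.9$ throughout $\mathcal G$.

We also need the classical construction behind the lower bounds in [4–6]. Let the p.d.f. equal $1+a$ and $1-a$ on the two halves of each cell, in independent random orders, where

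$$D\asymp n^{2/(4\alpha+1)},\qquad a=cD^{-\alpha}. \tag{A2}$$

It belongs to $\mathcal F$, and the $\chi^2$-divergence of the mixture from the uniform sample is at most $\exp\{n^2a^4/(2D)\}-1$. This is small when $c$ is small. In particular, the minimax $L^2$-risk for $Q$ is at least $cn^{-4\alpha/(4\alpha+1)}$.

### A.2. Proof of Theorem 2.1

**Proposition A.1** *For either sign and every p.d.f. $g\le M_1$,*

$$\Big\{\mathbb E\sup_{\lambda\in\Lambda}|\hat\Psi_\pm(\lambda)-\Psi_\pm(\lambda)|^2\Big\}^{1/2}\le C\min_{D\in\mathcal D_\pm}\big\{\omega_\pm(\|g-g_D\|_2)+\omega_\pm(1/B_D)\big\}+\frac C{\sqrt n}.$$

*Proof* We may assume that $\tau>0$. The functions $\psi_\pm$ vanish on $(-\infty,1/\Gamma]$, and their derivatives are monotone and bounded by $C\tau$ on $(-\infty,M_1+1]$. In addition, $\psi_-''$ has variation at most $C$. Integration by parts gives $|a_\lambda(\xi)|\le C\tau(1+|\xi|)^{-2}$ for both signs, and $|a_\lambda(\xi)|\le C(1+|\xi|)^{-3}$ for the lower sign. For large $\kappa$, it follows that

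$$\Big|\mathbb E\hat\Psi_{\pm,D}(\lambda)-\int\psi_\pm(\lambda g_D)\Big|\le\int_{|\xi|>B_D}|a_\lambda|\le\tfrac12\operatorname{pen}(D). \tag{A3}$$

Jensen's inequality, the bound on $\psi_\pm'$ and a second-order expansion of $\psi_-$ on each cell give

$$0\le\Psi_\pm(\lambda)-\int\psi_\pm(\lambda g_D)\le C\omega_\pm(\|g-g_D\|_2). \tag{A4}$$

Let $Z_D=\sup_\lambda|\hat\Psi_{\pm,D}(\lambda)-\mathbb E\hat\Psi_{\pm,D}(\lambda)|$. We have $B_D\le m$ and $e^{3M_1B_D^2/m}=D^{1/8}$. Minkowski's inequality and Lemma A.2 yield

$$\|Z_D\|_{L^4}\le C\tau n^{-1/2}D^{1/8}\log n .$$

For the lower sign, splitting the integral at $|\xi|=\sqrt m$ also yields

$$\|Z_D\|_{L^4}\le Cn^{-1/2}(1+D^{1/8}m^{-1/2}). \tag{A5}$$

Put $Z=\max_{D\in\mathcal D_\pm}(Z_D-\operatorname{pen}(D)/2)_+$. Then $\mathbb EZ^2\le4\sum_D\mathbb EZ_D^4/\operatorname{pen}^2(D)$. For both signs,

$$\sum_{D\in\mathcal D_\pm}\tau^{-2}B_D^2\,\mathbb EZ_D^4\le\frac{C\log^5n}n\sum_{D\in\mathcal D_+}D^{-1/2}\le\frac Cn .$$

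For the lower sign we also have

$$\sum_{D\in\mathcal D_-}B_D^4\,\mathbb EZ_D^4\le C\log^2n\sum_{D\in\mathcal D_-}\big(D^{-2}+n^{-2}D^{1/2}\big)\le\frac Cn .$$

Hence $\mathbb EZ^2\le C/n$. By (A3) and (A4), for every $\lambda\in\Lambda$ and $D\in\mathcal D_\pm$,

$$-Z\le\Psi_\pm(\lambda)-\hat\Psi_\pm(\lambda)\le C\omega_\pm(\|g-g_D\|_2)+2\operatorname{pen}(D)+Z .$$

This proves the proposition. ∎

*Upper bounds.* Take $D\asymp(n\log n)^{1/(2\alpha+1)}$ in Proposition A.1, so that $D^{-\alpha}\asymp1/B_D\asymp\epsilon_n$. For the lower sign this $D$ may lie below $\mathcal D_-$. In that case take $D=\min\mathcal D_-$, for which $B_D^{-2}\asymp n^{-1/2}$. Uniformly over $g\in\mathcal F$, we obtain

$$\Big\{\mathbb E\sup_\lambda|\hat\Psi_\pm-\Psi_\pm|^2\Big\}^{1/2}\le C\{n^{-1/2}+\omega_\pm(\epsilon_n)\}. \tag{A6}$$

By (2) and (4),

$$|\hat S_\pm-S_\pm|\le C|\hat Q-Q|+\sup_\lambda|\hat\Psi_\pm-\Psi_\pm|.$$

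By (3), the two choices of $\hat Q$ have risks $O(r_n)$ and $O(n^{-1/2}+n^{-2\alpha})$. Since $n^{-2\alpha}=o(\epsilon_n^2)$, both upper bounds follow.

The lower bounds are proved in three steps.

*Step 1: the parametric term.* Let $G$ equal 1 on $[0,1/2)$ and $t$ on $[1/2,1]$, where $0<t\le1/(4\Gamma_0)$. By Lemma A.1,

$$S_\pm=\min_{1/\Gamma_0\le\lambda\le2}\tfrac12\{\varphi_\pm(\lambda)+\varphi_\pm(\lambda t)\}.$$

As $\varphi_\pm'\le-1$ on $[0,1/(2\Gamma_0)]$, this expression decreases in $t$ at a rate of at least $1/(2\Gamma_0)$. Comparing $t=1/(4\Gamma_0)$ with $t-cn^{-1/2}$ by the two-point method gives $\mathcal R_\pm\ge cn^{-1/2}$.

*Step 2: the quadratic term.* The minima in (4) are continuous functions of $\hat Q$ that increase with slope at least $c$. Given any estimator $\tilde S$ of $S_\pm$, equate the corresponding minimum to $\tilde S$, solve for $\hat Q$, and truncate to $[1,M]$. The result estimates $Q$ with error at most $C(|\tilde S-S_\pm|+\sup_\lambda|\hat\Psi_\pm-\Psi_\pm|)$. Thus (A2), (A6) and Step 1 give

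$$r_n\le C\{\mathcal R_\pm+\omega_\pm(\epsilon_n)\}.$$

The theorem follows if $\omega_\pm(\epsilon_n)\le r_n/(2C)$. From now on assume that $\omega_\pm(\epsilon_n)\ge cr_n$.

*Step 3: the non-smooth term.* Take $K=\lceil4\log_2n\rceil$ and $D\asymp(n\log n)^{1/(2\alpha+1)}$. Let $U^{(i)}=\epsilon V_i$, with $V_i$ from Lemma A.3(ii) and $\epsilon$ a small multiple of $\epsilon_n$.

For the upper sign, let $y_0=x_0$ and $G_0\equiv x_0$. For the lower sign, let $y_0=1$ and let $G_0$ equal 1 and $1/\Gamma$ on the two halves of $[0,1]$. Obtain $G$ by replacing $G_0$ with $y_0(1+U_k)$ on the first $pD$ cells. Here $p\le1/4$ is a constant power of $1/2$, to be chosen below.

Lemma A.4 applies with $\ell=K\epsilon\to0$ and $\gamma\le1/2$, and the total variation distance tends to zero. Let a bar denote the average over the perturbed cells. Chebyshev's inequality gives $\overline{U^2}\le C\epsilon^2$ with probability tending to one, and $\bar U^2=O_P(1/n)$. The Haar coefficients of $G$ vanish at levels $j\ge\log_2D$, and at levels $j\ge1$ they are those of $G-G_0$. If $\epsilon/\epsilon_n$ is small enough, then $g\in\mathcal F$ with probability tending to one.

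We claim that $t$ in Lemma A.3 and $\epsilon\asymp\epsilon_n$ can be chosen so that

$$\big|\mathbb E\varphi_\pm(y_0(1+U^{(1)}))-\mathbb E\varphi_\pm(y_0(1+U^{(0)}))\big|\ge c\,\omega_\pm(\epsilon). \tag{A7}$$

Quadratic polynomials do not contribute to this difference. We use the following three identities:

$$\begin{aligned}
\psi_+(x_0(1+\epsilon x))&=2x_0\tau\epsilon\,\{x_++\epsilon x_+^2\},\\
\psi_-(1+\epsilon x)&=\tau\epsilon\,\{2\Gamma x_++(1+\Gamma)\epsilon x_+^2\}+O(\tau^2),\\
\varphi_-(1+\epsilon x)&=\epsilon^2\,\{x_+^2+(-\Gamma x-\tau/\epsilon)_+^2\}.
\end{aligned}$$

Each function in braces is bounded by $C(|x|+x^2)$. The value of $\Delta_t$ on the first two is at least $t$. Its value on the third is $t^2$ when $\tau\ge\Gamma\epsilon$. Fix $t$ so small that these values dominate the remainder in Lemma A.3(ii).

This proves (A7) for the upper sign. It also proves (A7) for the lower sign when $\tau\le c_1\epsilon$, for a small constant $c_1$, or when $\tau\ge\Gamma\epsilon$. In the remaining case, replace $\epsilon$ by $c_1\epsilon/\Gamma_0$. The claim follows.

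The two prior means of $\Phi_\pm(1)$ thus differ by at least $cp\,\omega_\pm(\epsilon)$. Its standard deviation is at most $CD^{-1/2}\ell^2$ for the lower sign and $CD^{-1/2}(\ell^2+\tau\ell)$ for the upper sign. Both are $o(\omega_\pm(\epsilon))$, because $D^{-1/2}\ell^2=o(n^{-1/2})$ and $D^{-1/2}\ell=o(\epsilon)$.

It remains to compare $\Phi_\pm(1)$ with $\min\Phi_\pm$. When $\lambda$ moves from 1 to $1+u$, the contribution of the unperturbed cells increases by at least $cu^2$ for the lower sign. For the upper sign it increases by at least $c(u^2+\tau|u|)$.

The contribution of the perturbed cells is convex in $\lambda$. At $x=y_0(1+U)$ we have $x\varphi_\pm'(x)=2U(1+U)+O(\tau)$, so this contribution has a subgradient at 1 bounded by $Cp(\tau+\epsilon^2+|\bar U|)$. For the lower sign the subgradient is also bounded by $Cp\epsilon$, since $|\varphi_-'(1+U)|\le C|U|$. Minimizing over $u$ gives, for small $p$ and both signs,

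$$0\le\Phi_\pm(1)-S_\pm(g)\le Cp^2\{\min(\tau,\epsilon)^2+\epsilon^4+\bar U^2\}.$$

Here $\min(\tau,\epsilon)^2\le\omega_\pm(\epsilon)$ and $\epsilon^4+\bar U^2=o_P(r_n)$. For sufficiently small $p$, the priors therefore separate $S_\pm$ by $c\,\omega_\pm(\epsilon_n)$. Hence $\mathcal R_\pm\ge c\,\omega_\pm(\epsilon_n)$, which completes the proof of Theorem 2.1. ∎

### A.3. Proof of Theorem 2.2

*The lower confidence bound.* Take the $D\in\mathcal D_-$ used for (A6), and use $\hat Q_D$ and $\hat\Psi_{-,D}$ in (4). By (3), (A3) and (A5), the result estimates $\theta_-(g_D)$ with risk $O(n^{-1/2}+\epsilon_n^2)$, uniformly over all p.d.f.'s $g\le M_1$.

Jensen's inequality in (2) gives $\theta_-(g_D)\le\theta_-(g)\le\theta$. If $g\in\mathcal F$, then also $\theta_-(g)-\theta_-(g_D)\le C\|g-g_D\|_2^2\le C\epsilon_n^2$. Subtracting a large multiple of $n^{-1/2}+\epsilon_n^2$ from the estimator gives the required $\hat L$.

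*The upper confidence bound.* Let $D=2^{j_1}$ be the largest power of two not exceeding $n/2$. Each of the polynomials

$$q_1(x)=(x-1)^2,\qquad q_2(x)=b^2,\qquad q_3(x)=(\Gamma x-1)^2$$

is at most $\varphi_+(x)$. Put $k_j=C_1j^42^{j(1-2\alpha)}$, with $C_1$ large. Consider chains $L_J,\ldots,L_{j_1}$ of maps from $[0,1]$ to $\{1,2,3\}$ such that $L_j$ is constant on the cells of length $2^{-j}$ and, for $j>J$, differs from $L_{j-1}$ on at most $k_j$ of them. Let $\mathcal L$ be the set of last terms of such chains, and define

$$S^*=\min_{\lambda\in\Lambda}\max_{L\in\mathcal L}\int q_{L(y)}(\lambda g_D(y))\,dy .$$

Jensen's inequality gives $S^*\le S_+(g)$. We show that, if $f\in\mathcal F\cap\mathcal C(g)$, then

$$S^*\ge1-1/\theta-CD^{-2\alpha}. \tag{A8}$$

Fix $\lambda\in\Lambda$ and write $f\propto vg$. The function $h=\lambda vg$ is a multiple of $f$ by a factor of at most $\Gamma$. Let $u_j=h_{2^j}-h_{2^{j-1}}$ and

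$$\tilde h_j=h_{2^J}+\sum_{J<i\le j}u_i\,\mathbb I\{|u_i|>b/(2i^2)\}.$$

Then $\|\tilde h_{j_1}-h_D\|_\infty\le b/2$. Since $\|u_j\|_2^2\le C2^{-2j\alpha}$, the increment $u_j$ is retained on at most $k_j$ cells.

Let $L_j$ equal 1 where $\tilde h_j<1-b/2$, equal 3 where $\tilde h_j>1+b/2$, and equal 2 elsewhere. Then $L=L_{j_1}$ belongs to $\mathcal L$, and:

- where $L=1$, we have $\lambda g_D\le h_D\le1$;
- where $L=2$, we have $|h_D-1|\le b$;
- where $L=3$, we have $1\le h_D\le\Gamma\lambda g_D$.

In each case $q_L(\lambda g_D)\ge(h_D-1)^2$. Now (A8) follows from (A1) and the identity $\int(h-1)^2=\int(h_D-1)^2+\|h-h_D\|_2^2$.

Define $\hat S^*$ by replacing $g_k$ and $g_k^2$ in $S^*$ with their unbiased estimators $X_{k,1}=N_k/m$ and $X_{k,2}=N_k(N_k-1)/m^2$. For a dyadic interval $I$, put

$$Z_r(I)=D^{-1}\sum_{\text{cells }k\subset I}(X_{k,r}-g_k^r),\qquad r=1,2.$$

Since $1\le m<2$, we have $\|X_{k,r}-g_k^r\|_{L^p}\le Cp^2$ for $p\ge2$. If $I$ has length $2^{-j}$, the Marcinkiewicz–Zygmund inequality gives $\|Z_r(I)\|_{L^p}\le Cp^{5/2}(n2^j)^{-1/2}$. Taking $p=j+1$, we obtain

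$$\mathbb E\max_{r,\ |I|=2^{-j}}|Z_r(I)|\le Cj^{5/2}(n2^j)^{-1/2}.$$

Telescope the estimation error along a chain. Step $j$ changes at most $k_j$ intervals, and on each of them the old and new labels are constant. Consequently, for every p.d.f. $g\le M_1$,

$$\mathbb E|\hat S^*-S^*|\le Cn^{-1/2}\Big(1+\sum_{j\le j_1}j^{13/2}2^{j(1/2-2\alpha)}\Big).$$

The right-hand side plus $D^{-2\alpha}$ is $O(n^{-1/2})$ if $\alpha>1/4$, and $O(n^{-2\alpha}\log^8n)$ otherwise. Adding a large multiple of this rate to $\hat S^*$, truncating and transforming back gives $\hat U$.

*Optimality.* Let $\mathcal G_\pm$ consist of those $g\in\mathcal F$ for which $\theta_\pm(g)$ is attained by some $f\in\mathcal F\cap\mathcal C(g)$. On $\mathcal G_\pm$, an honest bound with excess $\delta$ is within $\delta$ of $\theta_\pm(g)$ with probability at least $0.9$. It therefore suffices to prove estimation lower bounds on these sets.

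For the lower sign, the extremal function in Lemma A.1 is a Lipschitz function of $G$, and in Steps 1 and 3 of Section A.2 it is bounded away from zero. In Step 1 it is constant on each half of $[0,1]$. In Step 3 it is constant on cells, and it differs from a function constant on the two halves by $O(\epsilon)$ in $L^2$ and by $o(1)$ uniformly. After reducing $\epsilon/\epsilon_n$ if necessary, both constructions lie in $\mathcal G_-$ with probability tending to one. Step 3 applies whenever $\epsilon_n^2\ge n^{-1/2}$. Hence $\delta_-^*\ge c(n^{-1/2}+\epsilon_n^2)$.

For the upper sign, let $h_2=x_0/2$ and let $h_1>1$ solve

$$h_1(h_1-1)=(2^J-1)h_2(1-h_2).$$

The condition $2^J\ge9\Gamma$ gives $h_1\ge2$, so that $h_2<x_0<h_1/\Gamma$. Let $G_0$ equal $h_1/\Gamma$ on $[0,2^{-J})$ and $h_2$ elsewhere. Let $h$ equal $h_1$ and $h_2$ on the same two sets.

Near $\lambda=1$ we have $\Phi_+(\lambda)=\int(\lambda h-1)^2$, and $\int h(h-1)=0$. Thus $\lambda^*=1$ and the extremal p.d.f. is proportional to $h$. It remains of this form when $h_2$ is changed slightly and $h_1$ is kept fixed. Since $M\ge2^J$, the corresponding p.d.f.'s $g$ belong to $\mathcal G_+$. The derivative of $\int h^2/(\int h)^2$ with respect to $h_2$ is non-zero, so the two-point method gives $\delta_+^*\ge cn^{-1/2}$.

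Now let $\alpha\le1/4$. Take $D\asymp n$, $K=\lceil4\log_2n\rceil$, $\epsilon=1/(2K)$, and $U^{(i)}=\epsilon V_i$ as in Step 3. Replace $G_0$ by $x_0(1+U_k)$ on the last $pD$ cells, where $p$ is a small multiple of $D^{-2\alpha}$. Lemma A.4 applies, and the total variation distance tends to zero.

The proof of (A7) shows that the prior means of $\Phi_+(1)$ differ by at least $cp\epsilon$. Its standard deviation is $O(p\epsilon/\sqrt{pD})=o(p\epsilon)$. The function $\Phi_+$ is strongly convex and has a subgradient of order $p$ at 1. Therefore $\lambda^*=1+O(p)$ and $S_+=\Phi_+(1)-O(p^2)$. The priors thus separate $S_+$ by $cp\epsilon\asymp n^{-2\alpha}/\log n$.

It remains to check that $g\in\mathcal G_+$. Both $g$ and the extremal $f$ are bounded by $\max(2^J,3\Gamma)\le M$. Outside a set of measure $p$, each agrees with a function that is constant on the cells of length $2^{-J}$. At levels $J\le j<\log_2D$, their sums of squared Haar coefficients are therefore at most $Cp\le R^2D^{-2\alpha}$. At finer levels only the single additional jump of $v_y$ contributes, by at most $C2^{-j}\le R^22^{-2j\alpha}$. This completes the proof of Theorem 2.2. ∎

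### A.4. Proof of Theorem 3.1

The following lemma bounds how far a distribution can extend beyond the support of another one whose characteristic function is close to its own.

**Lemma A.5** *Let $0<\ell\le H$, and let $K$ be even with $4\le K\le H^2/12$. Let $\nu_0$ be a probability measure on $[-\ell,0]$ if $\ell<H$, and on $(-\infty,0]$ if $\ell=H$. Let $\nu$ be a probability measure on $(-\infty,H/3]$. If their characteristic functions satisfy $\int|\chi-\chi_0|^2e^{-\xi^2}d\xi\le\eta^2$, then*

$$\int x_+^2\,d\nu\le C\,\frac{\ell^2}{K^4}\Big\{1+\eta\sqrt H\,(8H/\ell)^K\Big\}.$$

*Proof* Put

$$F(z)=T_K(1+2z/\ell)\exp(-2Kz^2/H^2).$$

Then $F\ge-1$ on $\mathbb R$ and $F\le1$ on $[-\ell,0]$. If $\ell=H$ and $u\ge1$, then $F(-uH)\le(4u)^Ke^{-2Ku^2}\le1$. In both cases $\int F\,d\nu_0\le1$.

For $x=uH$ with $0\le u\le1/3$, we have $t:=\operatorname{arccosh}(1+2x/\ell)\ge\sqrt u\ge4u^2$. Therefore

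$$F(x)\ge\tfrac12e^{Kt/2}\ge\tfrac12T_{K/2}(1+2x/\ell)\ge cK^4x^2/\ell^2. \tag{A9}$$

For $z=x+iy$, the inequality $|T_K(z)|\le(1+2|z|)^K$ gives

$$|T_K(1+2z/\ell)|\le(3+4|z|/\ell)^K\le(8H/\ell)^Ke^{K|z|^2/H^2},$$

and so $|F(z)|\le(8H/\ell)^Ke^{K(3y^2-x^2)/H^2}$. Write $F(z)=\int\check F(\xi)e^{i\xi z}d\xi$. Plancherel's identity on each horizontal line yields

$$\int|\check F(\xi)|^2e^{\xi^2}d\xi=C\iint|F(x+iy)|^2e^{-y^2}dx\,dy\le CH(8H/\ell)^{2K}.$$

By the Cauchy–Schwarz inequality, $\int(F+1)\,d\nu\le2+C\eta\sqrt H(8H/\ell)^K$. Together with (A9) and $F+1\ge0$, this proves the lemma. ∎

Write $\rho^0=n^{-2\alpha/(4\alpha+1)}$ and $s=\log(e\tau_n/\bar\tau)\ge1$, and let $\varrho$ be the second term in (6). Then

$$\varrho=\rho_ns^2e^{1-s}\le2\rho_n,\qquad n\rho_n^{1/\alpha}\tau_n^2=\log n . \tag{A10}$$

*Upper bound.* We can write $f_D=ug_D$ with $\mu_w/\Gamma\le u\le\mu_w\le\Gamma$. Multiplication by $u$ maps $\mathcal N_\Gamma$ into $\mathcal N_{\Gamma^2}$. Hence, for $f\in\mathcal F$ and every admissible $w$,

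$$d_{\Gamma^2}(f)\le\Gamma\,d_\Gamma(g_D)+CD^{-\alpha}. \tag{A11}$$

Let $c_0$ be a small constant. Suppose first that $s>c_0\log n$ or $\tau=0$, so that $\varrho\ge c_0^2\tau$. Take $D\asymp n^{2/(4\alpha+1)}$ and reject when $\hat Q_D-1>A(\rho^0+\tau)^2$. The statistic has mean $\|g_D-1\|_2^2$. This is at most $\tau^2$ under $H_0$, and it is always at least $d_\Gamma^2(g_D)$. For large $A$, relations (3) and (A11) with Chebyshev's inequality give $\rho^*\le C(\rho^0+\tau)$.

Suppose now that $s\le c_0\log n$, which includes the case of fixed $\Gamma>1$, and use the test (5). By Bernstein's inequality for Poisson variables, $g_D$ violates the first condition defining $\mathcal S_D$ for some $D\in\mathcal D_+$ with probability $O(1/n)$. By Lemma A.2 and Markov's inequality, the corresponding probability for the second condition is at most $C\sum_{D\in\mathcal D_+}D^{-1/2}$. Thus, with probability tending to one uniformly, $g_D\in\mathcal S_D$ for all $D\in\mathcal D_+$. Under $H_0$ the test accepts on this event.

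Assume that $f\in\mathcal F$, that this event occurs, and that the test accepts. Choose $D\asymp\varrho^{-1/\alpha}$. For small $c_0$, (A10) shows that $D\in\mathcal D_+$ and $\log D\asymp\log n$. There is a p.d.f. $h\in\mathcal S_D$ with values in $[a,\Gamma a]$ for some $a\le1$.

Apply Lemma A.5 to the laws of $(g_D-\Gamma a)/\sigma$ and $(h-\Gamma a)/\sigma$ under Lebesgue measure, and then to those of $(a-g_D)/\sigma$ and $(a-h)/\sigma$. In both cases take

$$H=12\sqrt{\log n},\qquad \ell=\min(\tau/\sigma,H),\qquad \eta=2D^{-1/4},$$

and let $K$ be the largest even integer with $(8H/\ell)^K\le D^{1/8}$. By (A10),

$$\sigma H\asymp\tau_n(e^s/s^2)^{1/(2\alpha)},\qquad \sigma\ell\asymp\bar\tau,\qquad \log(8H/\ell)\le Cs .$$

For small $c_0$ we have $K\ge\max(4,c\log n/s)$, and also $K\le\log n\le H^2/12$. The lemma gives

$$d_\Gamma(g_D)\le C\sigma\ell/K^2\le C\varrho .$$

By (A11), $d_{\Gamma^2}(f)\le C\varrho$. The test therefore rejects every more distant $f\in\mathcal F$ with probability tending to one, uniformly in $f$ and $w$.

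*Lower bound.* By (A10), $\varrho$ is non-decreasing in $\tau$ up to a factor $4/e$. At $\tau=c_2\rho^0$, for a constant $c_2>0$, we have $s\asymp\log n$ and $\varrho\asymp\rho^0$.

Suppose that $\tau\le c_2\rho^0$, with $c_2$ small. Use construction (A2) with $w\equiv1$. Its p.d.f.'s satisfy $d_{\Gamma^2}(f)\ge a-C\tau\ge c\rho^0$, which proves the lower bound in this case.

For $\tau>c_2\rho^0$, it remains to show that $\rho^*\ge c\varrho$. In this range $s\le\log n$. Take

$$K=\lceil(2+2/\alpha)\log n/s\rceil,\qquad D\asymp\varrho^{-1/\alpha},\qquad \ell=c_3\bar\tau,\qquad U^{(i)}=\ell K^{-2}V_i,$$

with $V_i$ from Lemma A.3(i) and $c_3\le1/\Gamma_0$ small. Let $G$ equal $1+U_k$ on the cells in $[0,1/4)$, equal 1 on $[1/4,1/2)$, and equal $1/\Gamma$ on $[1/2,1]$.

By (A10), the quantity $\gamma$ of Lemma A.4 satisfies $\gamma\le Cc_3^2se^{-2s}\le e^{-s}$. Since $D\le Cn^{1/\alpha}$, the total variation distance is $O(1/n)$.

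Under the first prior, $1/\Gamma\le G\le1$. The data then satisfy $H_0$ with $w=\Gamma G$.

Under the second prior, take $w=1$ on $[0,1/2)$ and $w=\Gamma$ on $[1/2,1]$, so that $f\propto G/w$. Put $z=\ell/K^2\asymp c_3\varrho$. With probability tending to one, $\overline{U^2}\le Cz^2$ and a fraction of at least $c$ of the $U_k$ equal $z$. For small $c_3$, the first property gives $f\in\mathcal F$, as in Step 3 of Section A.2.

By the second property, $G/w$ takes each of the values $1+z$ and $\Gamma^{-2}$ on a set of measure at least $c$. Every interval $[a,\Gamma^2a]$ is at distance at least $z/(2\Gamma^2)$ from one of these two values. Hence $d_{\Gamma^2}(f)\ge cz$, and no test can have both error probabilities at most $0.05$ at this separation. This completes the proof of Theorem 3.1. ∎
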